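# Generalized Universal Coding of Integers for Drifting Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized universal coding of integers (GUCI) compresses every i.i.d. source with a decreasing distribution to within a constant multiple of its entropy, however small that entropy is. This paper asks whether the guarantee survives when the distribution changes from symbol to symbol. We consider independent symbols with decreasing distributions whose entropies $h_t$, in nats, satisfy $|1/h_{t+1}-1/h_t|\le 2\lambda$, where $\lambda>0$. The decoder knows the block length. First, we show that run-length encoding followed by an Elias code has a finite expansion factor, and that every lossless code has an expansion factor greater than $1+\lambda$. Next, we prove that the optimal factor is
$$1+\lambda+\exp\!\big(-(\tfrac43+o(1))\lambda^2\big)\qquad(\lambda\to\infty).$$
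Run-length encoding with the $\omega$ code, which does not use $\lambda$, obeys the same formula. For each fixed $\lambda$, this code is also optimal in the limit of uniformly small entropies. Finally, we show that $h^2$ is the critical order of the entropy change per symbol near $h=0$.

## I. Introduction

Elias [1] called a prefix code for the integers *universal* if its expected length in bits is at most $K\max\{1,H(P)\}$ for every decreasing probability distribution (DPD) $P$. Such a code is a universal coding of integers (UCI), and $K$ is its expansion factor. Yan, Han and Zheng [2] recently showed that the optimal factor is $2.000124757\ldots$

This guarantee is weak when $H(P)$ is far below one bit. Yan, Lin and Han [3] therefore defined GUCI, which is a variable-to-variable length code with rate at most $KH(P)$. They constructed GUCIs by combining run-length encoding (RLE) with a UCI, and obtained $K=2$ with the Elias $\gamma$ code. For long i.i.d. blocks from a DPD, bounds on the relative and the absolute redundancy are given in [4] and [5].

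Earlier work on changing statistics falls into two groups. The first bounds the additive redundancy. For example, Merhav [6] and Willems [7] studied piecewise stationary sources, where each change of distribution has a cost logarithmic in the block length. The second analyzes the coding of ranks, gaps and runs by UCIs on individual strings. The adaptivity of such schemes goes back to Bentley *et al.* [8] and Elias [9], whose bounds contain a constant per symbol. Manzini [10] and Gagie and Manzini [11] obtained bounds without such a constant, in terms of empirical entropies over a finite alphabet.

A UCI encodes each symbol separately, so its guarantee holds even if the distribution changes at every step. The guarantee in [3] is proved for a fixed distribution. This leads to the following question, which to our knowledge has not been studied.

> *How fast may the source change before a guarantee proportional to the entropy becomes impossible, and what is the best expansion factor at a given speed?*

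We measure the speed by the condition $|1/h_{t+1}-1/h_t|\le2\lambda$, where $h_t$ is the entropy of the $t$-th symbol in nats. The symbols are independent, and their DPDs are otherwise unrestricted. Let $K^*(\lambda)$ be the optimal expansion factor over all lossless codes, with no limit on delay or memory, when the decoder knows the block length. The contributions are as follows.

1. For every $\lambda>0$, the GUCIs built from RLE and the Elias codes have finite expansion factors, and $K^*(\lambda)>1+\lambda$.
2. As $\lambda\to\infty$, we have $K^*(\lambda)=1+\lambda+\exp(-(\frac43+o(1))\lambda^2)$. The expansion factor of RLE with the $\omega$ code satisfies the same formula.
3. For fixed $\lambda>0$ and a uniform bound on $h_t$ tending to zero, the optimal factor tends to $1+\lambda$. RLE with the $\delta$ or $\omega$ code reaches this limit, while the $\gamma$ code gives exactly twice the limit.
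4. If the entropy changes by $O(h^2)$ per symbol near $h=0$, a finite expansion factor is achievable. If the permitted change divided by $h^2$ tends to infinity, no code has one.

Section II collects the preliminaries, and Section III defines the problem. Section IV gives a first upper bound, which Section V sharpens. Section VI proves the lower bounds. Section VII combines the results, and Section VIII concludes.

## II. Preliminaries

### A. Notations

Let $\mathbb N=\{0,1,2,\ldots\}$. A DPD is a distribution on $\mathbb N$ with $P(0)\ge P(1)\ge\cdots$. From now on, entropies and code lengths are measured in nats. Thus a UCI $\psi$ for the positive integers has length function $L_\psi(m)\triangleq|\psi(m)|\ln2$.

### B. Elias codes and the run-length GUCI

We use two conditions on a UCI, with constants $a\ge0$, $b>0$ and $\kappa\ge1$:
$$L_\psi(m)\le a+b\ln m\quad\text{for all }m\ge1,\tag{1}$$
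$$L_\psi(m)\le a+\ln m+\kappa\ln(1+\ln m)\quad\text{for all }m\ge1.\tag{2}$$
By the length formulas in [1], the $\gamma$ code satisfies (1) with $b=2$. For suitable $a$, the $\delta$ code satisfies (2) with $\kappa=2$, and the $\omega$ code satisfies (2) with any $\kappa>1$. The ratio $L_\psi(m)/\ln m$ tends to $2$ for $\gamma$ and to $1$ for $\delta$ and $\omega$.

The run-length GUCI of [3] parses its input into *phrases* $0^{g-1}x$ with $g,x\ge1$. It encodes each phrase as $\psi(g)\psi(x)$.

### C. Elementary bounds

The geometric distribution maximizes entropy for a given mean. Hence every $\mathbb N$-valued random variable $X$ satisfies
$$H(X)\le1+\ln(1+\mathbb EX).\tag{3}$$
The second part of the next lemma is Wyner's argument [12], applied to the nonzero symbols.

**Lemma 1.** *Let $X$ have a DPD $P$ with entropy $h\in(0,\infty)$. Put $p\triangleq1-P(0)$, $\mu\triangleq-\ln P(0)$ and $w\triangleq h/p$. Then*

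1. *$p\le\mu\le h$, and $\mu\le2p$ if $h\le1$;*
2. *$\mathbb E[\ln X\mid X\ne0]\le w+\ln p$;*
3. *$w\ge\max\{1,\ln(1/h)\}$.*

*Proof.* Since $P(0)$ is the largest probability, $h\ge\mu$. The rest of 1) follows from $p=1-e^{-\mu}$. For $x\ge1$ we have $xP(x)\le p$. Therefore $\sum_{x\ge1}P(x)\ln x\le p\ln p+h$, which is 2). Finally, 1) gives $w\ge1$, and 2) gives $w\ge\ln(1/p)\ge\ln(1/h)$. ∎

## III. GUCI for Drifting Sources

A *source* is a sequence of independent random variables $X_t\sim P_t$, $t\ge1$, where each $P_t$ is a DPD with entropy $h_t\in(0,\infty)$. Write $\mathcal H_n\triangleq h_1+\cdots+h_n$.

**Definition 1.** For $\lambda>0$ and $\rho\in(0,\infty]$, the class $\mathcal S(\lambda,\rho)$ consists of the sources with
$$\left|\frac1{h_{t+1}}-\frac1{h_t}\right|\le2\lambda\quad\text{and}\quad h_t\le\rho\qquad\text{for all }t.$$

**Definition 2.** A *code* is a sequence $f$ of injective maps $f_n:\mathbb N^n\to\{0,1\}^*$. Its expected length on a source is $\mathcal L_n\triangleq\mathbb E|f_n(X_1,\ldots,X_n)|\ln2$. Its *expansion factor* and the *optimal expansion factor* are
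$$K_f(\lambda,\rho)\triangleq\sup_{\mathcal S(\lambda,\rho)}\ \limsup_{n\to\infty}\frac{\mathcal L_n}{\mathcal H_n},\qquad K^*(\lambda,\rho)\triangleq\inf_fK_f(\lambda,\rho).$$

We omit $\rho$ when $\rho=\infty$.

The quantity $1/h_t$ is the number of symbols that carry one nat. Definition 1 therefore says, roughly, that $\ln h_t$ changes by at most $2\lambda$ per nat emitted. Theorem 5 will show that this is the critical scale. Since $1/h_t$ grows at most linearly, $\mathcal H_n\to\infty$.

The run-length GUCI is a code in the sense of Definition 2. It outputs the codewords of the completed phrases, and the decoder restores the final zeros from $n$. We write $K_\psi$ for its expansion factor. For an i.i.d. source and $\psi$ satisfying (1), the renewal–reward theorem shows that $\mathcal L_n/\mathcal H_n$ tends to the ratio of rate to entropy studied in [3]. The competing codes may depend on $\lambda$ and $\rho$, may read the whole block, and need not be prefix codes.

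## IV. The Expansion Factor of the Run-Length GUCI

In this section and the next, fix a source in $\mathcal S(\lambda)$ and a block length $n$. Let $p_t,\mu_t,w_t$ be the quantities of Lemma 1 for $P_t$. For $t\le n$, define
$$\tau_t\triangleq1/h_t,\qquad B\triangleq2\lambda+3,\qquad u_t\triangleq\ln(\tau_t+B)>1,$$
and set $u_{n+1}\triangleq u_n$. Since $\min\{\tau_t,\tau_{t+1}\}+B\ge\max\{\tau_t,B\}$, the mean value theorem gives
$$|u_{t+1}-u_t|\le\min\{h_t|\tau_{t+1}-\tau_t|,\ 2\lambda/B\}.\tag{4}$$
Thus the *slack*
$$s_t\triangleq\lambda h_t-\tfrac12|u_{t+1}-u_t|$$
is nonnegative. Put $s\triangleq\sum_{t\le n}s_t$.

A *$y$-valley* is a maximal interval of $\{t\le n:u_t\le y\}$ that does not contain $t=1$. Let $\mathcal V_y$ be the set of $y$-valleys, and let $N(y)\triangleq|\mathcal V_y|$. Note that $N(y)=0$ for $y\le\ln B$.

The sequence $(u_t)$ crosses the level $y$ downward $N(y)$ times. It crosses upward $N(y)+\mathbf 1\{y<u_n\}-\mathbf 1\{y<u_1\}$ times. Hence, for every continuous $F\ge0$ on $[1,\infty)$,
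$$\sum_{t\le n}\left|\int_{u_t}^{u_{t+1}}F\,dy\right|=2\int FN\,dy+\int_{u_1}^{u_n}F\,dy.\tag{5}$$
Taking $F=1$, we obtain
$$\lambda\mathcal H_n=s+\int N\,dy+\frac{u_n-u_1}2.\tag{6}$$

A valley is *empty* if all its symbols are zero. Let $N_0(y)$ be the random number of empty $y$-valleys.

We identify each completed phrase with its time interval $J$. Let $g_J$ be its length, $x_J$ its last symbol, and $u_J$ the value of $u_t$ at its last time. Put $M_J\triangleq\max_{t\in J}u_t$.

**Lemma 2.** *The following hold for every output of the source.*

1. *For each $y$, at most $N(y)-N_0(y)$ phrases satisfy $u_J\le y<M_J$.*
2. *There are numbers $S_J\ge0$ with $\sum_JS_J\le s+\int N_0\,dy$ such that*
$$\ln g_J\le M_J+\ln\Big(1+\frac1\lambda\Big)+\frac{S_J}{1+\lambda}.$$

*Proof.* 1) Suppose $u_J\le y<M_J$. Then the last time of $J$ lies in a $y$-valley that begins inside $J$, and it carries the first nonzero symbol of that valley. So distinct phrases give distinct nonempty valleys.

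2) Let $N_J(y)$ count the $y$-valleys that lie in $J$ and contain neither endpoint of $J$. These valleys are empty. Hence the numbers
$$S_J\triangleq\sum_{t\in J}s_t+\int N_J\,dy$$
have the required sum.

Consider the $g_J-1$ steps $(t,t+1)$ inside $J$. They cross a level $y<M_J$ at most $2+2N_J(y)$ times, and they cross no higher level. Since $|\tau_{t+1}-\tau_t|=|\int_{u_t}^{u_{t+1}}e^y\,dy|$, summing over these steps gives
$$\sum|\tau_{t+1}-\tau_t|\le2e^{M_J}\Big(1+\int N_J\,dy\Big).$$
By (4), each of these steps also satisfies
$$2\lambda-|\tau_{t+1}-\tau_t|\le2\tau_ts_t\le2e^{M_J}s_t.$$
Adding these bounds yields $\lambda(g_J-1)\le e^{M_J}(1+S_J)$. Therefore
$$g_J\le e^{M_J}\Big(1+\frac1\lambda\Big)\Big(1+\frac{S_J}{1+\lambda}\Big),$$
and 2) follows. ∎

**Theorem 1.** *Let $\psi$ satisfy (1), and put $C_\lambda\triangleq\ln((2\lambda+4)(1+1/\lambda))$. For all $\lambda>0$ and $\rho\in(0,\infty]$,*
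$$K_\psi(\lambda,\rho)\le b(1+\lambda)+\frac{2a+bC_\lambda}{\max\{1,\ln(1/\rho)\}}.$$

*Proof.* Part 1) of Lemma 2 gives $\sum_J(M_J-u_J)\le\int(N-N_0)\,dy$. Together with part 2), this yields
$$\sum_J\ln(g_Jx_J)\le\sum_J\Big[u_J+\ln x_J+\ln\Big(1+\frac1\lambda\Big)\Big]+s+\int N\,dy.$$
A phrase ends at time $t$ exactly when $X_t\ne0$. By Lemma 1,
$$u_t+\mathbb E[\ln X_t\mid X_t\ne0]\le w_t+\ln(p_t\tau_t+p_tB)\le w_t+\ln(1+B).$$
Using $p_tw_t=h_t$ and (6), we obtain
$$\mathbb E\sum_J\ln(g_Jx_J)\le(1+\lambda)\mathcal H_n+C_\lambda\sum_{t\le n}p_t+\frac{u_1}2.$$
Again by Lemma 1, the expected number of phrases for a source in $\mathcal S(\lambda,\rho)$ is
$$\sum_{t\le n}p_t\le\frac{\mathcal H_n}{\max\{1,\ln(1/\rho)\}}.\tag{7}$$
Now apply (1), divide by $\mathcal H_n$, and let $n\to\infty$. ∎

## V. A Tighter Upper Bound

A UCI spends more than $\ln m$ nats on the integer $m$. We show that, for large $\lambda$, the slack and the empty valleys pay for almost all of this overhead. Two auxiliary lemmas are needed. The first is the source of the constant $4/3$.

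**Lemma 3.** *Give the points of a finite set nonnegative weights with total $m$. For each $v\ge0$, let $\mathcal I_v$ be a family of disjoint nonempty subsets. Suppose that the family changes at finitely many values of $v$, and that for $v<v'$ each member of $\mathcal I_v$ lies in a member of $\mathcal I_{v'}$. Let $\nu(v)$ count the members of $\mathcal I_v$ of weight at least $v$. Then, for all $V>0$,*
$$\int_0^Vv\,\nu(v)\,dv\le\tfrac34Vm.$$

*Proof.* For $x,v\ge0$, define the continuous function
$$\Phi(x,v)\triangleq\begin{cases}\frac34x^2,&x\le v,\\[2pt] \frac12v^2+\frac14x^2,&v\le x\le2v,\\[2pt] \frac34xv,&x\ge2v.\end{cases}$$
We have $0\le\Phi(x,v)\le\frac34xv$. In the middle range, the upper bound is the inequality $(x-v)(x-2v)\le0$.

We claim that $\Phi(x_1,v)+\Phi(x_2,v)\le\Phi(x_1+x_2,v)$. Assume $x_1\ge x_2$. The claim is clear if $x_1+x_2\le v$, and it follows from the preceding bound if $x_1+x_2\ge2v$. In the remaining range, it reduces to $x_1^2-x_1x_2+x_2^2\le v^2$ when $x_1\le v$, and to $x_2^2\le x_1x_2$ when $x_1>v$. Both inequalities hold.

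Let $m(I)$ be the weight of $I$, and put $\Psi(v)\triangleq\sum_{I\in\mathcal I_v}\Phi(m(I),v)$. Since $\Phi$ is nonnegative and superadditive in $x$, the function $\Psi$ has no downward jumps. Almost everywhere, $\partial_v\Phi(x,v)\ge v\mathbf 1\{x\ge v\}$, so $\Psi'(v)\ge v\nu(v)$. The integral is therefore at most $\Psi(V)\le\frac34Vm$. ∎

**Lemma 4.** *Fix $\kappa\ge1$, $a'\ge0$ and $\varepsilon\in(0,\frac14)$. Put $\beta\triangleq2\kappa-1$ and*
$$c_t\triangleq u_t+\ln p_t+\kappa\ln u_t+\kappa\ln w_t+a',\qquad F(y)\triangleq\frac1y\Big(\frac{(\beta+\varepsilon)\ln y}\lambda+3\Big).$$
*If $\lambda$ is large enough in terms of $\kappa,a',\varepsilon$, then $0\le F\le1-\varepsilon$ on $[\ln B,\infty)$, and for all $t\le n$,*
$$p_tc_t+(1-3\varepsilon)\lambda\mu_t\le(1-\varepsilon)s_t+\frac12\left|\int_{u_t}^{u_{t+1}}F\,dy\right|.\tag{8}$$

*Proof.* The bound on $F$ holds because $\ln B\to\infty$. All estimates below are for $\lambda\to\infty$ and are uniform in the source and in $t$.

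First, suppose $\tau_t\le\varepsilon B$. By (4), $\frac12|u_{t+1}-u_t|\le\lambda/B\le\varepsilon\lambda h_t$. Thus $(1-\varepsilon)s_t\ge(1-2\varepsilon)\lambda h_t$. Since $u_t\le\ln(2B)$ and $w_t\ge1$,
$$p_tc_t=h_tc_t/w_t\le O(\ln\lambda)\,h_t\le\varepsilon\lambda h_t.$$
Together with $\mu_t\le h_t$, this proves (8).

Next, suppose $\tau_t>\varepsilon B$. Then $h_t\le1$ and $\ln\tau_t=u_t-O(1)$. Since $\ln p_t=-\ln\tau_t-\ln w_t$,
$$c_t\le\kappa\ln u_t+(\kappa-1)\ln w_t+O(1).$$
Lemma 1 gives $w_t\ge u_t-O(1)$, and $u_t\ge\ln B\to\infty$. The function $(\ln w)/w$ decreases for $w\ge e$. Hence
$$p_tc_t\le(\beta+o(1))\,h_t\frac{\ln u_t}{u_t},\qquad \mu_t\le2p_t\le(2+o(1))\frac{h_t}{u_t}.$$
Let $y$ minimize $F$ between $u_t$ and $u_{t+1}$. By (4), $|y-u_t|\le1$. Therefore
$$p_tc_t+\lambda\mu_t\le\lambda h_tF(y)=s_tF(y)+\tfrac12|u_{t+1}-u_t|F(y),$$
which implies (8). ∎

**Theorem 2.** *Let $\psi$ satisfy (2), and let $0<\theta<\frac4{3(2\kappa-1)}$. There is $\lambda_0=\lambda_0(a,\kappa,\theta)$ such that, for all $\lambda\ge\lambda_0$, all sources in $\mathcal S(\lambda)$ and all $n$, the run-length GUCI satisfies*
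$$\mathcal L_n\le\big(1+\lambda+e^{-\theta\lambda^2}\big)\mathcal H_n+\ln(1/h_1+2\lambda+3).$$
*In particular, $K_\psi(\lambda)\le1+\lambda+e^{-\theta\lambda^2}$ for $\lambda\ge\lambda_0$.*

*Proof.* Let $\beta=2\kappa-1$. Choose $\theta'>\theta$ and $\varepsilon\in(0,\frac14)$ such that
$$\tfrac34(\beta+\varepsilon)\theta'<(1-\varepsilon)(1-3\varepsilon).\tag{9}$$
We use Lemma 4 with $a'=1+2a+\kappa\ln6$. Throughout, $\lambda$ is large in terms of these constants. Define
$$\mu(I)\triangleq\sum_{t\in I}\mu_t,\qquad\bar\mu\triangleq\sum_{t\le n}\mu_t.$$
By independence,
$$Z\triangleq\mathbb E\int N_0\,dy=\int\sum_{I\in\mathcal V_y}e^{-\mu(I)}\,dy.$$

*Step 1: the length of a phrase.* Lemma 2 gives $\ln g_J\le M_J+1+S_J/\lambda$. Since $M_J>1$, also $1+\ln g_J\le3M_J(1+S_J/\lambda)$. For $\lambda\ge(1+\kappa)/\varepsilon$, condition (2) yields
$$L_\psi(g_J)\le u_J+\kappa\ln u_J+\int_{u_J}^{M_J}\Big(1+\frac\kappa y\Big)dy+\varepsilon S_J+1+a+\kappa\ln3.$$
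By Lemma 1 and Jensen's inequality,
$$\mathbb E[L_\psi(X_t)\mid X_t\ne0]\le w_t+\ln p_t+\kappa\ln(2w_t)+a.$$
Summing over the phrases and using Lemma 2, we obtain
$$\mathcal L_n\le\mathcal H_n+\sum_{t\le n}p_tc_t+\int\Big(1+\frac\kappa y\Big)N\,dy-Z+\varepsilon(s+Z).$$
Let $\Delta\triangleq\mathcal L_n-(1+\lambda)\mathcal H_n$. By (6),
$$\Delta\le\sum_{t\le n}p_tc_t+\kappa\int\frac Ny\,dy-(1-\varepsilon)(s+Z)-\frac{u_n-u_1}2.$$

*Step 2: reduction to valleys.* Sum (8) over $t$, apply (5), and substitute the result in the last inequality. The slack cancels. The boundary terms combine to $\frac12\int_{u_1}^{u_n}(F-1)\,dy$, which is at most $u_1/2$ because $0\le F\le1$. With the change of variable $y=e^v$, we get
$$\Delta\le\int_{\ln\ln B}^\infty\ \sum_{I\in\mathcal V_{e^v}}\Big[W(v)-(1-\varepsilon)e^{v-\mu(I)}\Big]dv-(1-3\varepsilon)\lambda\bar\mu+\frac{u_1}2,\tag{10}$$
where $W(v)\triangleq(\beta+\varepsilon)v/\lambda+3+\kappa$.

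*Step 3: three kinds of valleys.* Put $V\triangleq\theta'\lambda^2$, and assume $\ln\ln B\ge1$. We split the pairs $(v,I)$ in (10) into three sets.

(i) Suppose $v\le V$ and $\mu(I)<(1-\varepsilon)v$. The bracket is at most $W(v)-(1-\varepsilon)e^{\varepsilon v}$. This is negative for all $v\ge\ln\ln B$ once $\lambda$ is large.

(ii) Suppose $v\le V$ and $\mu(I)\ge(1-\varepsilon)v$. Apply Lemma 3 with weights $\mu_t/(1-\varepsilon)$, taking for $\mathcal I_v$ all maximal intervals of $\{t\le n:u_t\le e^v\}$. The number of valleys of this kind at level $e^v$ is at most $\nu(v)$. Disjointness also gives $\nu(v)\le\bar\mu/((1-\varepsilon)v)$. So these pairs contribute at most
$$\int_1^VW(v)\nu(v)\,dv\le\frac{\bar\mu}{1-\varepsilon}\Big[\tfrac34(\beta+\varepsilon)\theta'\lambda+(3+\kappa)\ln V\Big].$$
By (9), this is at most $(1-3\varepsilon)\lambda\bar\mu$ for large $\lambda$.

(iii) Suppose $v>V$. The function $W(v)e^{-v}$ decreases for $v\ge1$. By (6), these pairs contribute at most
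$$W(V)e^{-V}\int N\,dy\le W(V)e^{-V}\big(\lambda\mathcal H_n+u_1/2\big).$$

Since $\lambda W(V)=O(\lambda^2)$ and $\theta'>\theta$, inequality (10) now gives $\Delta\le e^{-\theta\lambda^2}\mathcal H_n+u_1$. ∎

## VI. Lower Bounds for All Codes

Following the usual method of universal coding [13], we draw a source at random and bound the entropy of its output. The output reveals two features of the draw.

The first is timing. A source in $\mathcal S(\lambda)$ can stay quiet for about $T$ symbols while emitting only about $(\ln T)/\lambda$ nats, but a random duration of this size carries about $\ln T$ nats. This gives the term $\lambda$, and is analogous to the cost of an unknown change point in [6].

The second is the range of the nonzero symbols. The next lemma is a sparse version of the fact that an unknown DPD on $m$ letters costs about $\ln\ln m$ nats [14].

**Lemma 5.** *For each $\tau\ge1/\ln2$, there is a finite nonempty set $\mathcal Q_\tau$ of finitely supported DPDs of entropy $1/\tau$ with the following property. Their uniform mixture has entropy $1/\tau+\chi(\tau)$, where $\chi(\tau)\ge0$ and*
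$$\chi(\tau)\ge(1-o(1))\frac{\ln\ln\tau}{\tau\ln\tau}\qquad(\tau\to\infty).$$

*Proof.* Put $u=\ln\tau$. Let $j_0=\lfloor u/\ln u\rfloor$ if $u\ge e$, and $j_0=1$ otherwise. For $1\le j\le j_0$, define
$$Q_j(0)=1-q_j,\qquad Q_j(x)=q_j2^{-j}\quad(1\le x\le2^j),$$
where $q_j\in(0,\frac12)$ is chosen, by continuity, so that $H(Q_j)=1/\tau$. These DPDs form $\mathcal Q_\tau$.

The number $w=1/(\tau q_j)$ satisfies $w\ge u$ and $w=u+\ln w+j\ln2+O(1)$. Since $j_0=o(u)$, it follows that $q_j\sim1/(\tau u)$ uniformly in $j$.

Let $\bar Q$ be the mixture. Then
$$\chi(\tau)=\sum_{x\ge0}\frac1{j_0}\sum_jQ_j(x)\ln\frac{Q_j(x)}{\bar Q(x)},$$
and the term of each $x$ is nonnegative by the log-sum inequality. We discard $x=0$.

For $x\ge1$, summing a geometric series gives $\bar Q(x)\le2\max_jq_j/(j_0x)$. Hence, for large $\tau$,
$$Q_j(x)/\bar Q(x)\ge j_0x2^{-j}/4\qquad(1\le x\le2^j).$$
The average of $\ln(x2^{-j})$ over these $x$ is at least $\int_0^1\ln z\,dz=-1$. Thus $\chi(\tau)\ge(\ln j_0-\ln4-1)\min_jq_j$ for large $\tau$, which proves the lemma. ∎

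We now describe the random source. Fix integers $R\ge1$ and $k\ge0$, and a DPD $P_*$ on $\{0,1\}$ with entropy $h_*\in(0,\rho]$. Put $\tau_*\triangleq1/h_*$ and $\mu_*\triangleq-\ln P_*(0)$. The source is built from two kinds of pieces.

- An *anchor* consists of $R$ copies of $P_*$.
- An *excursion of size $T$* consists of $2T$ distributions. They are drawn independently and uniformly from $\mathcal Q_{\tau_*+2\lambda j}$, for $j=1,2,\ldots,T,T,\ldots,2,1$ in turn.

For $0\le r\le k$, define
$$v_r\triangleq2^rR\mu_*,\qquad A_r\triangleq\lfloor\exp(e^{v_r})\rfloor,\qquad D_r\triangleq\frac{2+\ln A_r}\lambda,\qquad G_r\triangleq2\sum_{j=1}^{A_r}\chi(\tau_*+2\lambda j).$$
For $i\ge1$, let $r(i)$ be the largest $r\le k$ such that $2^r$ divides $i$.

**Lemma 6.** *Let*
$$\eta\triangleq\frac{\sum_{i=1}^{2^k}\big[G_{r(i)}-(1+\lambda)Rh_*-\ln(1+D_{r(i)})-5\big]}{\sum_{i=1}^{2^k}\big[D_{r(i)}+Rh_*\big]}.\tag{11}$$
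*If $\eta>0$, then $K^*(\lambda,\rho)\ge1+\lambda+\eta$.*

*Proof.* Let $m$ be a multiple of $2^k$. Form a random segment of $m$ excursions, each followed by an anchor. The sizes $\mathbf T=(T_1,\ldots,T_m)$ are independent, and $T_i$ is uniform on $\{A_{r(i)}+1,\ldots,2A_{r(i)}\}$. Every infinite concatenation of such segments belongs to $\mathcal S(\lambda,\rho)$.

Let $Y$ be the output string of the segment, and let $\bar{\mathcal H}$ be the expected sum of the entropies of its distributions. The entropies in excursion $i$ sum to at most $(1+\ln T_i)/\lambda\le D_{r(i)}$. Hence
$$mRh_*\le\bar{\mathcal H}\le\sum_{i\le m}\big[D_{r(i)}+Rh_*\big].\tag{12}$$

*Step 1: the entropy of $Y$.* Given $\mathbf T$, the symbols are independent, and those in excursions follow the mixtures of Lemma 5. Thus
$$H(Y\mid\mathbf T)\ge\bar{\mathcal H}+\sum_{i\le m}G_{r(i)}.\tag{13}$$
Let $U$ list the output of each anchor and the number of nonzero symbols in each excursion. By Lemma 1, that number has mean at most $D_{r(i)}$. So (3) gives
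$$H(U)\le\sum_{i\le m}\big[Rh_*+1+\ln(1+D_{r(i)})\big].\tag{14}$$

From $Y$ and $U$, one can tell which piece produced each nonzero symbol. One can therefore locate every anchor whose output is not all zero. These anchors divide the excursions into groups. Since the length of $Y$ is also known, the sum of the sizes in each group is determined.

In each group, mark the first excursion with the largest $r(i)$. The marks depend only on $U$. Given $Y$ and $U$, the unmarked sizes determine $\mathbf T$.

If excursion $i$ is unmarked, its group contains some $i'\ne i$ with $r(i')\ge r(i)$. Then $|i-i'|\ge2^{r(i)}$. Hence the $2^{r(i)}$ anchors immediately before excursion $i$, or the $2^{r(i)}$ anchors immediately after it, output only zeros. This has probability at most $2e^{-v_{r(i)}}$. Therefore
$$H(\mathbf T\mid Y,U)\le\sum_{i\le m}2e^{-v_{r(i)}}\ln A_{r(i)}\le2m.\tag{15}$$

We have $H(\mathbf T)=\sum_i(\lambda D_{r(i)}-2)$, and $r(i)$ has period $2^k$. Combining (11)–(15), we obtain
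$$\begin{aligned}H(Y)&\ge H(Y\mid\mathbf T)+H(\mathbf T)-H(U)-H(\mathbf T\mid Y,U)\\&\ge\bar{\mathcal H}+(\lambda+\eta)\sum_{i\le m}\big[D_{r(i)}+Rh_*\big]\\&\ge(1+\lambda+\eta)\bar{\mathcal H}.\end{aligned}\tag{16}$$

*Step 2: a single bad source.* Fix a code $f$ and a finite, possibly empty, concatenation of segments. Append the random segment above. Let $n$ be the random total length, which takes $O(m)$ values. Let $\bar{\mathcal L}$ be the average of $\mathcal L_n$ over the random segment.

The string $Y$ is determined by $n$ and the codeword. Apply (3) to the number of bits in the codeword, as in [15]. This gives
$$H(Y)\le O(\ln m)+\bar{\mathcal L}+1+\ln(1+\bar{\mathcal L}/\ln2).$$
By (12) and (16), $\liminf_{m\to\infty}\bar{\mathcal L}/\bar{\mathcal H}\ge1+\lambda+\eta$. The entropy of the fixed initial part is negligible in this limit. Thus, for any $\varepsilon>0$, some realization of a sufficiently long segment satisfies
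$$\mathcal L_n\ge(1+\lambda+\eta-\varepsilon)\mathcal H_n.$$
Append this realization, and repeat with $\varepsilon\to0$. Since $\mathcal L_n$ depends only on $P_1,\ldots,P_n$, the resulting source has $\limsup_n\mathcal L_n/\mathcal H_n\ge1+\lambda+\eta$. ∎

**Theorem 3.**

1. *For all $\lambda>0$ and $\rho\in(0,\infty]$, we have $K^*(\lambda,\rho)>1+\lambda$.*
2. *For every $\theta>\frac43$ and all sufficiently large $\lambda$, we have $K^*(\lambda)\ge1+\lambda+e^{-\theta\lambda^2}$.*

*Proof.* The function $\ln\ln\tau/(\tau\ln\tau)$ is eventually decreasing and has primitive $\frac12(\ln\ln\tau)^2$. Compare the sum $G_r$ with an integral. By Lemma 5, for each $\varepsilon\in(0,1)$ there is a constant $\tau_\varepsilon$ such that
$$G_r\ge\frac{1-\varepsilon}{2\lambda}\Big[\big(\ln\ln(2\lambda A_r)\big)^2-\big(\ln\ln(\tau_\varepsilon+\tau_*+2\lambda)\big)^2\Big]\tag{17}$$
whenever $2\lambda A_r\ge\tau_\varepsilon+\tau_*+2\lambda$.

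1) Fix $\lambda$ and $P_*$, take $k=0$, and let $R\to\infty$. By (17), $G_0\ge(1-o(1))(R\mu_*)^2/(2\lambda)$. The other terms in the numerator of (11) are $O(R)$. Hence $\eta>0$ for large $R$, and Lemma 6 applies.

2) Take $P_*=(\frac12,\frac12)$, so that $h_*=\mu_*=\ln2$. Fix $\theta'\in(\frac43,\theta)$, and then fix $k$ with $\theta'(3-2^{-k})>4$. Choose $R$ so that
$$V\triangleq v_k=2^kR\ln2=\theta'\lambda^2+O(1).$$
As $\lambda\to\infty$, inequality (17) gives $G_r\ge(1-o(1))v_r^2/(2\lambda)$ for each $r\le k$.

Among $1\le i\le2^k$, the value $r(i)=k$ occurs once, and each $r<k$ occurs $2^{k-1-r}$ times. Thus
$$\sum_{i=1}^{2^k}v_{r(i)}^2=V^2\Big(1+\sum_{r=0}^{k-1}2^{k-1-r}4^{r-k}\Big)=\frac{3-2^{-k}}2V^2.$$
Also, $\ln(1+D_r)=O(\lambda^2)$. The numerator of (11) is therefore at least
$$\lambda V\Big(\frac{\theta'(3-2^{-k})}4-1-o(1)\Big),$$
which tends to infinity. The denominator is $O(e^V)$. So $\eta\ge e^{-\theta\lambda^2}$ for large $\lambda$, and Lemma 6 completes the proof. ∎

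**Remark 1.** The dyadic pattern $r(i)$ is asymptotically extremal for Lemma 3 as $k\to\infty$. This is why the same constant $4/3$ appears in the upper and lower bounds.

## VII. The Optimal Expansion Factor and the Critical Drift

We can now state the main result.

**Theorem 4.**

1. *As $\lambda\to\infty$, each of $K^*(\lambda)$ and $K_\omega(\lambda)$ is of the form*
$$1+\lambda+\exp\!\big(-(\tfrac43+o(1))\lambda^2\big).$$
2. *For every $\lambda>0$, we have $\lim_{\rho\to0}K^*(\lambda,\rho)=1+\lambda$. If $\psi$ is a UCI with $L_\psi(m)/\ln m\to b\in(0,\infty)$, then*
$$\lim_{\rho\to0}K_\psi(\lambda,\rho)=b(1+\lambda).$$

*Proof.* 1) The $\omega$ code satisfies (2) for every $\kappa>1$. Hence Theorem 2 applies to it for every $\theta\in(0,\frac43)$. Combine this with $K^*\le K_\omega$ and Theorem 3.

2) For every $\varepsilon\in(0,b)$, the code $\psi$ satisfies (1) with slope $b+\varepsilon$. Theorem 1 therefore gives $\limsup_{\rho\to0}K_\psi(\lambda,\rho)\le b(1+\lambda)$. Taking $\psi=\delta$ and using Theorem 3 proves the statement about $K^*$.

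For the reverse inequality, there is $a_\varepsilon\ge0$ such that $L_\psi(m)\ge(b-\varepsilon)L_\delta(m)-a_\varepsilon$ for all $m$. By (7), for $\rho<1/e$,
$$K_\psi(\lambda,\rho)\ge(b-\varepsilon)K_\delta(\lambda,\rho)-\frac{2a_\varepsilon}{\ln(1/\rho)}.$$
Theorem 3 gives $K_\delta(\lambda,\rho)>1+\lambda$. Let $\rho\to0$ and then $\varepsilon\to0$. ∎

Table I lists the consequences of Theorems 1, 2 and 4 for the Elias codes.

**Table I. Expansion factors for drifting sources**

| Code | Limit as $\rho\to0$, $\lambda$ fixed | $\rho=\infty$, $\lambda\to\infty$ |
|---|---|---|
| RLE with $\gamma$ | $2+2\lambda$ | $2+2\lambda+O(\ln\lambda)$ |
| RLE with $\delta$ | $1+\lambda$ | at most $1+\lambda+e^{-(4/9-o(1))\lambda^2}$ |
| RLE with $\omega$ | $1+\lambda$ | $1+\lambda+e^{-(4/3+o(1))\lambda^2}$ |
| Optimum over all codes | $1+\lambda$ | $1+\lambda+e^{-(4/3+o(1))\lambda^2}$ |

Finally, we justify the scale chosen in Definition 1. For a function $\xi:(0,\infty)\to(0,\infty)$, let $\mathcal S_\xi$ be the class of sources with
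$$|h_{t+1}-h_t|\le\xi(\min\{h_t,h_{t+1}\})\qquad\text{for all }t.$$
Expansion factors on $\mathcal S_\xi$ are defined as in Definition 2.

**Theorem 5.** *If $\xi(h)=O(h^2)$ as $h\to0$, then every run-length GUCI whose UCI satisfies (1) has a finite expansion factor on $\mathcal S_\xi$. If $\xi(h)/h^2\to\infty$ as $h\to0$, then no code has a finite expansion factor on $\mathcal S_\xi$.*

*Proof.* Write $h=\min\{h_t,h_{t+1}\}$. Suppose first that $\xi(z)\le Cz^2$ for $z\le z_0$. For a source in $\mathcal S_\xi$, the difference $|1/h_{t+1}-1/h_t|$ is at most $C$ when $h\le z_0$, and at most $1/z_0$ otherwise. Hence $\mathcal S_\xi\subseteq\mathcal S(\lambda)$ for some $\lambda$, and Theorem 1 applies.

Now suppose $\xi(z)/z^2\to\infty$, and fix any $\lambda>0$. In $\mathcal S(\lambda,\rho)$ with $\rho\le1/(2\lambda)$, consecutive entropies differ by a factor of at most $2$. Thus
$$|h_{t+1}-h_t|\le2\lambda h_th_{t+1}\le4\lambda h^2.$$
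It follows that $\mathcal S(\lambda,\rho)\subseteq\mathcal S_\xi$ for small $\rho$. By Theorem 3, every code has a factor greater than $1+\lambda$ on $\mathcal S_\xi$. Since $\lambda$ is arbitrary, the factor is infinite. ∎

## VIII. Conclusions

For independent symbols with decreasing distributions, a guarantee proportional to the entropy survives entropy changes of order $h^2$ per symbol. It fails when the permitted change divided by $h^2$ tends to infinity. At drift speed $\lambda$, every code has an expansion factor greater than $1+\lambda$, and the optimal excess is $\exp(-(\frac43+o(1))\lambda^2)$ as $\lambda\to\infty$.

The construction of [3] with the $\omega$ code keeps no statistics and does not know $\lambda$. Nevertheless, it attains this exponent, and it is optimal in the low-entropy limit for every $\lambda>0$. The exact value of $K^*(\lambda)$ at a fixed $\lambda$ remains open.
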